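# Which majorities survive forgetting? Sharp thresholds for discounted ranking streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A voting rule can be adapted to a stream of rankings by giving weight $\rho^t$ to the ranking of age $t$. We ask which pairwise majorities such a stream can produce. With equal weights, the theorems of McGarvey and Debord show that essentially every pattern of margins occurs. With forgetting, the answer depends on the arithmetic of $\rho$.

Every tournament occurs if and only if $\rho>1/2$. Our main result is that every tournament occurs with every prescribed order of its margins when $\rho$ exceeds an explicit algebraic number $\rho_*\approx0.5674$, and that this fails at $\rho_*$. The values of $\rho>1/2$ where it fails form a null set of Hausdorff dimension one. The ratios of the margins can be prescribed with arbitrary accuracy for all $\rho$ above $0.7548\ldots$, the reciprocal of the plastic number, but not at that number. For prescribing them exactly on $n$ items, the threshold is $1-\rho=\Theta(\log n/n)$.

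## 1 INTRODUCTION

Many rank aggregation rules see the voters only through their pairwise majority margins. Copeland's and Slater's rules use the signs of the margins. Ranked pairs, maximin and Schulze's rule also use their order, and Kemeny's rule uses their ratios. With equal weights, these inputs are unrestricted: McGarvey [17] showed that every tournament is a majority relation, and Debord [6] that every skew-symmetric matrix of even integers is a margin matrix.

Irurozki, Perez, Lobo and del Ser [14] study rank aggregation when preferences drift over time. Their algorithm uBorda weights the ranking of age $t$ by $\rho^t$, and they extend weighted voting to the margin-based rules. The resulting electorate is unusual. It has infinitely many voters, no two have the same weight, and the $T$ most recent hold all but a fraction $\rho^T$ of the total.

**Motivation.** We ask whether forgetting restricts the inputs that these rules can receive. There is reason to expect that it does. A discounted stream resembles a window of about $1/(1-\rho)$ voters, and a bounded number of voters can produce only a vanishing fraction of all large tournaments [22]. Moreover, the classical constructions cancel a ballot against its reverse, which requires equal weights. On the other hand, very old rankings become decisive when the recent ones nearly tie. The answer therefore depends on how many ways there are to produce a near tie.

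**Contributions.** We find the threshold for each kind of information.

- *Signs.* Every tournament occurs if and only if $\rho>1/2$ (Theorem 2).
- *Order.* Let $\rho_*\approx0.5674$ be the root in $(0.567,0.568)$ of
$$1-z-2z^3-2z^5+2z^6-2z^7+2z^8.$$
For $\rho>\rho_*$, every tournament occurs with every strict order of its margins, and for $\rho=\rho_*$ this is false (Theorem 8). The exceptional values in $(1/2,1)$ have measure zero and Hausdorff dimension one (Theorem 9). In particular, a longer memory can destroy this property.
- *Ratios.* Every skew-symmetric matrix can be approximated up to scale if and only if the polynomials with coefficients $\pm1$ take a dense set of values at $1/\rho$ (Theorem 10). The largest exception is $\rho\approx0.7549$ (Corollary 11). Exact realization on $n$ items has threshold $1-\rho=\Theta(\log n/n)$ (Theorem 12).

**Related work.** Stearns [22] and Erdős and Moser [8] showed that $\Theta(n/\log n)$ equal voters are necessary and sufficient for all tournaments. Later work restricts the number of voters [2, 4] or the admissible ballots [5, 19]. Representations of margin graphs are also used to prove impossibility theorems [13]. The closest result for unequal voters is Kalai's [15], which extends McGarvey's theorem when each voter's power is sufficiently small in terms of $n$. Here the weights stay fixed while $n$ grows. To our knowledge, the realization problem for geometric weights has not been considered.

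A tie between two items is an expansion of zero in base $1/\rho$ with digits $\pm1$. For bases below the golden ratio, interior points have a continuum of expansions [7], with exponentially many prefixes [9]. Larger bases admit points with one or finitely many expansions [11, 16, 20], and our main threshold lies in this range. Lemma 5 is a variant of the description of unique expansions by Glendinning and Sidorov [11]. The values of $\pm1$ polynomials were studied in [1, 3, 18]. Density of these values does not settle the ordinal question, since it fails for every Pisot base.

Section 2 fixes the notation. Section 3 treats the signs and the order of the margins, and Section 4 treats their ratios. Section 5 concludes.

## 2 PRELIMINARIES AND NOTATION

A ranking $\sigma\in S_n$ prefers $i$ to $j$ when $\sigma(i)<\sigma(j)$. Let $D(\sigma)$ be the skew-symmetric matrix with $D_{ij}(\sigma)=1$ in that case. We write $\iota$ for the identity ranking and $-\sigma$ for the reverse of $\sigma$. Skew-symmetric matrices are identified with $\mathbb R^N$, where $N=\binom n2$, and $\|\cdot\|$ is the maximum norm.

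A *stream* is a sequence $\sigma_0,\sigma_1,\ldots$ of rankings, with $\sigma_0$ the most recent. For $0<\rho<1$, its *margin matrix* is
$$M=\sum_{t\ge0}\rho^tD(\sigma_t).$$
The stream *realizes* a tournament if $M_{ij}>0$ for every arc $(i,j)$. An *ordered tournament* is a tournament with a strict linear order on its arcs. To realize it, the margins along the arcs must also be in that order. We call $\rho$ *universal* if every ordered tournament, of every size, is realized by some stream.

These are strict inequalities, so they are guaranteed by finitely many recent rankings. Under the evolving Mallows model of [14], every finite sequence of rankings has positive probability. The realizable patterns are therefore exactly those observed with positive probability in that model.

### 2.1 Words and states

Suppose that $\rho>1/2$, and put
$$\beta=\frac1\rho,\qquad L=\frac1{\beta-1}>1,\qquad h=\frac{L-1}{\beta}.$$
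Note that $\beta L=L+1$. A *word* is a finite or infinite sequence of signs $\pm1$. In a stream, the pair $(i,j)$ *reads* the word $(D_{ij}(\sigma_t))_t$.

A letter $\pm1$ moves a *state* $x\in\mathbb R$ to $\beta x\pm1$. For a word $w$ of length $T$, write
$$x\cdot w=\beta^Tx+\sum_{t<T}w_t\beta^{T-1-t},\qquad [w]=0\cdot w.$$
A pair that reads an infinite word $w$ has margin $F_w(\rho)$, where $F_w(z)=\sum_tw_tz^t$. For every $T$,
$$F_w(\rho)=\rho^{T-1}\big([w_0\cdots w_{T-1}]+\xi\big)\quad\text{with }|\xi|\le L.\tag{1}$$

The *balancing letter* at $x$ is $-1$ if $x>0$ and $+1$ otherwise. It leads to a state $g(x)$ with
$$|g(x)|=f(|x|),\qquad f(y)=|\beta y-1|.$$
Let $s$ be the infinite word of balancing letters starting from $0$. Then $s_0=1$, and the successive states have absolute values $1,f(1),f^2(1),\ldots\in[0,1]$. By (1), $F_s(\rho)=0$. Hence a finite stream can be continued by $s_0\iota,s_1\iota,\ldots$ without changing its margins, so finite constructions suffice.

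Let $A(\beta)=\{[w]:w\text{ finite and nonempty}\}$. Recall that a Pisot number is an algebraic integer greater than $1$ whose other conjugates have modulus less than $1$. We use the following known facts.

**Theorem 1** ([1, 10, 18, 21]).

1. *$A(\beta)$ is dense in $\mathbb R$ for almost every $\beta\in(\sqrt2,2)$* (Peres and Solomyak).
2. *$A(\beta)$ is dense if $1<\beta\le\sqrt2$ and $\beta$ is not Pisot* (Akiyama and Komornik, Theorem 1.5).
3. *$A(\beta)$ is uniformly discrete if $\beta$ is Pisot* (Garsia).
4. *The smallest Pisot number is the plastic number $1.3247\ldots$, the real root of $x^3=x+1$* (Siegel).

## 3 TOURNAMENTS AND ORDERED TOURNAMENTS

In this section we determine the largest $\rho$ that is not universal. We begin with signs alone, where the only obstruction is the dominance of the newest voter.

**Theorem 2.** *Every tournament is realizable if and only if $\rho>1/2$.*

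*Proof.* If $\rho\le1/2$, then $\sum_{t\ge1}\rho^t\le1$. No margin can oppose $\sigma_0$, so no cycle is realizable.

Let $\rho>1/2$, and choose $R$ with $\beta^R(L-1)>2L$. List the pairs $i<j$ by increasing $j-i$, and assign them consecutive blocks of $R$ ages. In the block of $(i,j)$, let $\sigma_t$ be $s_t\iota$, with $i$ and $j$ exchanged if this is needed to order them as required.

Any other pair affected by this exchange lies within $\{i,\ldots,j\}$, and so has an earlier block. Each pair therefore reads $s$ until its own block, which it enters in a state $x\in[-1,1]$. If its required sign is positive, it leaves the block in the state $\beta^R(x+L)-L>L$. By (1), its margin is positive whatever follows. The negative case is symmetric. ∎

### 3.1 A construction and an obstruction

The preceding proof settles the pairs in an order dictated by $\sigma_0$. To settle them in an arbitrary order, we need many interchangeable near ties.

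An *$m$-cube* is a list $(u^1,v^1),\ldots,(u^m,v^m)$ in which $u^k$ and $v^k$ are distinct finite words of equal length. Its *corners* are the $2^m$ concatenations $w^1\cdots w^m$ with $w^k\in\{u^k,v^k\}$. The next lemma combines cubes with McGarvey's adjacent exchanges.

**Lemma 3.** *Let $\rho>1/2$. Suppose that for every $m$ there is an $m$-cube whose corners $w$ all satisfy $|[w]|<L$. Then $\rho$ is universal.*

*Proof.* Choose $R$ with $L\rho^R\le1-\rho$. Take such a cube with $m=N+R$, and let $T$ be the length of its corners.

For $k\le N$, compare two corners that differ only in block $k$. At least $R$ letters follow that block, so
$$|[u^k]-[v^k]|<2L\rho^R<2.$$
The difference is a nonempty sum of terms $\pm2\beta^j$ with $j\ge0$, so it has terms of both signs. Thus block $k$ has a position where $(u^k_t,v^k_t)=(1,-1)$ and a position where $(u^k_t,v^k_t)=(-1,1)$.

Let $e_1,\ldots,e_N$ be the prescribed arcs, from strongest to weakest. Let $i_k<j_k$ be the ends of $e_k$, and let $\pi_k$ rank $i_k$ immediately before $j_k$. For $k>N$, put $\pi_k=\iota$. At position $t$ of block $k$, use the ranking
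$$u^k_t\,\iota\ \text{ if }u^k_t=v^k_t,\qquad u^k_t\,\pi_k\ \text{ otherwise}.$$
In this block, a pair $i<j$ reads $u^k$ if $\pi_k$ prefers $i$, and reads $v^k$ otherwise. Every pair therefore reads a corner, and all margins have absolute value less than $L\rho^{T-1}$.

For each $k\le N$, choose a position of block $k$ where $u^k_t\ne v^k_t$ and the ranking opposes $e_k$. Let $t_k$ be its age, and exchange the adjacent items $i_k,j_k$ there. This adds $2\rho^{t_k}$ to the margin along $e_k$ and changes no other pair.

We have $t_1<\cdots<t_N\le T-1-R$, and hence $L\rho^{T-1}\le(1-\rho)\rho^{t_k}$. The margin along $e_k$ is now greater than $(1+\rho)\rho^{t_k}$. For $k<N$, the margin along $e_{k+1}$ is less than $2\rho^{t_k+1}+(1-\rho)\rho^{t_k}=(1+\rho)\rho^{t_k}$. ∎

In the opposite situation, any departure from $s$ decides the pair at once.

**Lemma 4.** *Let $\rho>1/2$. If $\inf_{t\ge0}f^t(1)>h$, then $\rho$ is not universal.*

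*Proof.* Put $\gamma=\beta(\inf_tf^t(1)-h)>0$. Let $w\ne s$ be an infinite word with $w_0=1$, and let $\tau$ be the first position where it differs from $s$. The letter $w_\tau$ has the sign of $x=[s_0\cdots s_{\tau-1}]$, and $\beta|x|+1-L\ge\gamma$. Using (1) and $F_s(\rho)=0$, we get
$$\gamma\rho^\tau\le w_\tau F_w(\rho)\le\frac{2\rho^\tau}{1-\rho}.\tag{2}$$

Consider a stream with no zero margin. Orient each pair $e$ according to $\sigma_0$, and let $\tau_e$ be the first position where its word differs from $s$. Choose an integer $W$ with $2\rho^W/(1-\rho)\le\gamma$. By (2),
$$|M_e|>|M_{e'}|\quad\Longrightarrow\quad\tau_e<\tau_{e'}+W.\tag{3}$$
If $\sigma_0$ prefers $i$ to $j$ and $j$ to $k$, transitivity of each $\sigma_t$ gives
$$\tau_{ik}\ge\min(\tau_{ij},\tau_{jk}).\tag{4}$$

Now arrange five of the items in a pentagon. Fix an order on all pairs in which its five sides are the weakest and its five diagonals are the strongest. Call the other $N-10$ pairs *middle pairs*. Suppose that the absolute margins of a stream are in this order.

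The orientations given by $\sigma_0$ cannot alternate around an odd cycle, so two consecutive sides are oriented $i\to j\to k$. By (4), some diagonal $e''$ and some side $e'$ satisfy $\tau_{e''}\ge\tau_{e'}$. Applying (3) twice, every middle pair $e$ has $|\tau_e-\tau_{e'}|<W$.

Thus all middle pairs leave $s$ within one window of $2W$ consecutive ages. By (2), their directions are determined by $\sigma_0$, the rankings in the window, and the letters of $s$ in the window. This allows at most $4^W(n!)^{2W+1}$ orientations of the middle pairs. As in Stearns's counting argument [22], this is less than $2^{N-10}$ for large $n$. ∎

### 3.2 The critical value of $\rho$

We now show that cubes exist for all bases below a value $\beta_*$ at which Lemma 4 applies. Define
$$p=\frac1{\beta+1},\qquad q=\frac{\beta-1}{\beta^2+1},\qquad r=\frac{\beta+1}{\beta^2+1},\qquad c=[+\,-\,-]=\beta^2-\beta-1.$$
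Then $0<q<p<\rho<r<1$, and $g$ has the cycles
$$p\to-p\to p,\qquad q\to-r\to-q\to r\to q.$$
Call their point sets $P_1$ and $P_2$, and let $P=P_1\cup P_2$. Direct computation gives
$$p-h=\frac{2c}{\beta(\beta^2-1)},\qquad q-h=\frac{2\big(\beta(\beta-1)^2-1\big)}{\beta(\beta-1)(\beta^2+1)},\qquad\frac{p-c}{p-q}=\frac{\Psi(\beta)}{2\beta^4},\tag{5}$$
where
$$\Psi(\beta)=\beta^4(\beta^2+1)(2+2\beta-\beta^3).$$
For $\beta\ge5/3$, we have $\Psi'(\beta)=\beta^8(-9+7\rho^2+12\rho^3+10\rho^4+8\rho^5)<0$. Also $\Psi(1.75)<5.4$ and $\Psi(1.762)>2>\Psi(1.763)$.

Let $\beta_*\in(1.762,1.763)$ be the solution of $\Psi(\beta)=2$, and let $\rho_*=1/\beta_*$. This is the number in the introduction, because
$$2-\Psi(\beta)=(\beta+1)(\beta^8-\beta^7-2\beta^5-2\beta^3+2\beta^2-2\beta+2).$$

**For the next three lemmas, fix $1<\beta<\beta_*$.** Since $\rho>0.567$, we have $h=\rho(2\rho-1)/(1-\rho)>0.175$. Choose $a\in(0.17,h)$ such that $a>p$ if $h>p$, and $a>q$ if $h>q$. Put $\ell=1+\beta a$, so that $1<\ell<L$.

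A word is a *path* from $x\in[-\ell,\ell]$ if every subsequent state lies in $(-\ell,\ell)$. The endpoints of the finite paths from $x$, including $x$ itself, are its *descendants*. We use three elementary facts.

- The balancing letter is always allowed, so every finite path extends to an infinite one.
- The other letter is allowed exactly when $|x|<a$.
- A finite path from $x$ is also a path from every sufficiently close state.

A state is *rigid* if it has only one infinite path, that is, if $f^t(|x|)\ge a$ for all $t\ge0$.

**Lemma 5.**

1. *The $g$-orbit of every rigid state enters $P$.*
2. *There is $\varepsilon\in(0,q)$ with the following property. If $z\in P$, $0<|\delta|\le\varepsilon$ and $z+\delta$ is rigid, then $z\in P_1$ and the orbit of $z+\delta$ enters $P_2$.*
3. *The state $c$ is not rigid.*

*Proof.* Put $b=\rho-\rho^2\in(q,p)$. On $[0,p]$ we have $f^2(y)=\beta^2|y-b|$, with fixed points $q$ and $p$. Since
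$$b(1-\rho^2)\le\frac{1-0.567^2}{4}<0.17<a,$$
we have $f^2(y)\le b$ whenever $a\le y\le b$.

If $y\in[0,b]$ is rigid, all its even iterates therefore lie in $[a,b]$. There $f^2$ multiplies the distance to $q$ by $\beta^2$, which forces $y=q$. On $(b,p)$, the map $f^2$ multiplies $p-y$ by $\beta^2$, until the orbit enters $[0,b]$. Consequently, every rigid $y\in[0,p)$ satisfies, for some $k\ge0$,
$$f^{2k}(y)=q\ge a,\qquad p-y=\rho^{2k}(p-q).\tag{6}$$

(1) While $y>\rho$, the map $f$ multiplies $L-y>0$ by $\beta$. Also $f([p,\rho])=[0,p]$. Hence every $f$-orbit in $[0,\ell]$ enters $[0,p]$, and the claim follows from (6).

(2) Let $\delta\ne0$ be small. If $z\in P_2$, then $|z+\delta|$ or its image under $f$ lies in $[0,b]\setminus\{q\}$, so $z+\delta$ is not rigid. If $z\in P_1$, one of these two numbers lies in $[0,p)$, and (6) applies.

(3) If $c<0$, then $h>p$ by (5), so $a>p$. Since every $f$-orbit enters $[0,p]$, no state is rigid.

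Now suppose that $c\ge0$ is rigid. The function $2+2\beta-\beta^3$ decreases on $[1,2]$ and is positive at $\beta_*$, so $c<p$ by (5). By (6) we have $q\ge a$, and hence $q\ge h$ by the choice of $a$. Then (5) gives $\beta(\beta-1)^2\ge1$, so $\beta>1.75$. It follows that
$$2<\Psi(\beta)<5.4<2\beta^2.$$
But (5) and (6) give $\Psi(\beta)=2\beta^{4-2k}$ for an integer $k$, a contradiction. ∎

An infinite path *settles* if it eventually follows one of the two cycles of $g$ in $P$. A state is *free* if none of its paths settles, or equivalently if it has no descendant in $P$. An Eisenstein-type reduction modulo $2$ produces a free state.

**Lemma 6.** *The state $0$ has a free descendant.*

*Proof.* Let $w$ be a settling path from $0$ with $w_0=1$. For some $j\in\{1,2\}$, we have $w_{t+j}=-w_t$ for all large $t$. Hence $H(z)=(1+z^j)F_w(z)$ is a polynomial. It satisfies $H(0)=1$, and $H(\rho)=0$ by (1).

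The coefficients of $H$ of degree less than $j$ are $\pm1$, and the others lie in $\{0,\pm2\}$. Since $1$ and $1\pm z$ do not vanish at $\rho$, the leading coefficient is $\pm2$.

By Gauss's lemma, $H=\mu\nu$ in $\mathbb Z[z]$, where $\mu$ is the primitive minimal polynomial of $\rho$ and $\mu(0)=\nu(0)=1$. One of the two factors has leading coefficient $\pm1$. That factor keeps its degree modulo $2$, so its degree is at most $j-1$. It is therefore $1$, or $1\pm z$ with $j=2$, and it cannot be $\mu$. Thus $F_w/\mu$ is one of
$$\frac1{1+z},\qquad\frac1{1+z^2},\qquad\frac{1+z}{1+z^2},\qquad\frac{1-z}{1+z^2}.$$
These four series are distinct modulo $z^3$, and $\mu$ does not depend on $w$. So $w$ is determined by its first three letters.

The path $+\,-\,-$ leads from $0$ to $c$, so at most one path from $c$ settles. By Lemma 5(3), $c$ has at least two infinite paths. Follow one that does not settle, until it has separated from the settling path if there is one. The state reached is free. ∎

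Every path from a free state branches infinitely often. This alone does not give cubes, because different branches might split at unrelated and increasingly rare times. The next lemma overcomes this by using the fact that all branches amplify a perturbation at the same rate $\beta$.

**Lemma 7.** *If $x_0$ is free, then for every $m$ there is an $m$-cube whose corners are paths from $x_0$.*

*Proof.* It suffices to find such a cube at a descendant of $x_0$, since the connecting path can be prefixed to $u^1$ and $v^1$.

*Step 1: paths that merge.* A *diamond* at $x$ is a pair of distinct paths from $x$ with the same length and the same endpoint. If every descendant of $x_0$ has a diamond, chaining $m$ diamonds gives an $m$-cube. Otherwise we replace $x_0$ by a descendant with no diamond, which is still free.

Let $\Omega$ be the closure of the set of descendants of $x_0$. Finite paths persist under small changes of the starting state, and the equality $x\cdot u=x\cdot v$ for words of equal length does not depend on $x$. Hence $\Omega$ is compact, contains the descendants of its points, and has no point with a diamond.

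Distinct settling paths from a point of $\Omega$ therefore occupy distinct points of $P$ at all large times. There are at most six of them.

Let $\Lambda\subseteq\Omega$ be the set of states with finitely many infinite paths. Each path from such a state eventually reaches a rigid state, and so settles by Lemma 5(1). Thus $\Lambda$ consists exactly of the points of $\Omega$ with at most six infinite paths. Having seven distinct paths of a common finite length is an open condition, so $\Lambda$ is closed. If $\Lambda$ is empty, we take the distance to it to be infinite.

*Step 2: there is $\eta>0$ such that every free state in $\Omega$ has a descendant at distance greater than $\eta$ from $\Lambda$.*

Suppose not. Then for each $k\ge1$ there is a free $x_k\in\Omega$ whose descendants all lie within $1/k$ of $\Lambda$. Call a nonempty finite set $B$ a *shadow* if, along a subsequence of $k$, there are reals $\delta_k\to0$ and integers $T_k$ such that every point of $B+\delta_k$ is the endpoint of a path of length $T_k$ from $x_k$. Every shadow is contained in $\Lambda$. Any limit point of $(x_k)$ forms a shadow of size one.

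For a shadow $B$, let $B_T$ be the set of endpoints of all paths of length $T$ from points of $B$. This is again a shadow, with offsets $\beta^T\delta_k$. Distinct choices of starting point and path give distinct endpoints, since otherwise $x_k$ would have a diamond for some large $k$. Hence, for large $T$,
$$B_T\subseteq P,\qquad|B_T|=\text{the total number of infinite paths from points of }B.\tag{7}$$

Choose a shadow $B\subseteq P$ of maximum size and, subject to this, with $|B\cap P_2|$ maximum. Its offsets $\delta_k$ are nonzero, because $x_k$ is free. Take $\varepsilon$ from Lemma 5(2). For large $k$, let $j_k\ge0$ be the largest integer with $\beta^{j_k}|\delta_k|\le\varepsilon$.

Since $\varepsilon<q$, applying $j_k$ balancing letters carries $B+\delta_k$ to $g^{j_k}(B)+\beta^{j_k}\delta_k$. Along a further subsequence, $g^{j_k}(B)$ is a fixed set $B'$ and $\beta^{j_k}\delta_k\to\delta$, where $\rho\varepsilon\le|\delta|\le\varepsilon$. So $B'+\delta$ is a shadow of size $|B|$.

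By (7) and the maximality of $|B|$, every point of $B'+\delta$ is rigid. Lemma 5(2) then gives $B'\subseteq P_1$, and hence $B\subseteq P_1$. It also shows that, for large $T$, the shadow $(B'+\delta)_T$ lies in $P_2$. This shadow has size $|B|$, which contradicts the choice of $B$.

*Step 3: building the cubes.* Let $C=\{x\in\Omega:\operatorname{dist}(x,\Lambda)\ge\eta\}$. This set is compact and contains a descendant of $x_0$.

Each $x\in C$ has infinitely many infinite paths, of which at most six settle. Follow two of the others until they have separated from each other and from the settling ones. Both states reached are free. By Step 2, $x$ therefore has two finite paths, neither a prefix of the other, that end at distance greater than $\eta$ from $\Lambda$.

The same two words work near $x$. By compactness, their lengths can be bounded by a constant $K$ throughout $C$. Iterating $j$ times gives $2^j$ distinct paths from $x$ into $C$, each of length at most $Kj$. At least $2^j/(Kj)$ of them have equal length, and this number is unbounded.

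We show by induction on $m$ that every point of $C$ has an $m$-cube of paths. The case $m=0$ is trivial. An $m$-cube that works at a point also works nearby, so finitely many $m$-cubes serve all of $C$. Given $x\in C$, the pigeonhole principle provides two distinct paths of equal length from $x$ whose endpoints are served by the same $m$-cube. Placing this pair in front gives an $(m+1)$-cube. ∎

We can now prove the main result.

**Theorem 8.** *Every $\rho\in(\rho_*,1)$ is universal, and $\rho_*$ is not.*

*Proof.* If $\rho>\rho_*$, Lemmas 6 and 7 give cubes of every dimension whose corners are paths from $0$. These corners satisfy $|[w]|<\ell<L$, so Lemma 3 applies.

Let $\beta=\beta_*$. By (5), $p-c=\rho^4(p-q)$. The interval $[q,\,p+\rho(p-q)]$ lies in $[0,\rho]$, where $f(y)-p=-\beta(y-p)$. Hence $c,f(c),\ldots,f^4(c)$ lie in this interval and $f^4(c)=q$. The orbit of $1$ is
$$1,\ \beta-1,\ c,\ f(c),\ f^2(c),\ f^3(c),\ q,\ r,\ q,\ r,\ \ldots$$
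Its minimum is $q$. Since $\beta_*(\beta_*-1)^2>1.762\cdot0.762^2>1$, equation (5) gives $q>h$. Lemma 4 applies. ∎

At $\rho_*$, the only ties between two items are the word $+\,-\,-\,-\,+\,-\,+\,(-\,+\,+\,-)^\infty$ and its negative. This lack of choice for two items is what forbids an ordered tournament on many items.

### 3.3 Size of the exceptional set

Let $\mathcal E\subseteq(1/2,\rho_*]$ be the set of values $\rho>1/2$ that are not universal.

**Theorem 9.** *The set $\mathcal E$ has Lebesgue measure zero and Hausdorff dimension one.*

*Proof.* Suppose that $A(\beta)$ is dense. Choose nonempty words $u^m,\ldots,u^1$, in this order, with
$$\beta^{|u^{k+1}|+\cdots+|u^m|}\,\big|[u^k]\big|<L/m,$$
where $|u|$ denotes length. The pairs $(u^k,-u^k)$ form a cube as in Lemma 3. By Theorem 1(1), $\mathcal E$ is null.

For the dimension, fix $k\ge3$. Choose $z_0\in(1/2,3/4)$ such that $L-1\le2^{-k-1}$ for all $\rho\in(1/2,z_0]$. Choose $J\ge1$ with $1-2z_0+2z_0^{J+1}<0$. Let $\mathcal W$ be the set of words consisting of one $+$, then $J$ letters $-$, then infinitely many blocks of length $k$ that each begin with $+\,-$.

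For $w\in\mathcal W$, we have $F_w(1/2)>0$ and
$$F_w(z_0)\le\frac{1-2z_0+2z_0^{J+1}}{1-z_0}<0.$$
Choose a root $\rho_w\in(1/2,z_0)$ of $F_w$, and take $\rho=\rho_w$. For $t\ge1$, the letter $w_t$ occurs again within the next $k$ positions. Hence
$$-w_t\,\beta\,[w_0\cdots w_{t-1}]=1+w_t\sum_{j\ge1}w_{t+j}\rho^j\ge1-L+2\rho^k\ge\beta h+2^{-k}.$$
So $w$ is the balancing word $s$ for $\rho_w$, and Lemma 4 applies with $\gamma\ge2^{-k}$. Thus $\rho_w\in\mathcal E$.

Suppose that $w'\in\mathcal W$ first differs from $w$ at position $\tau$. By (2), $|F_{w'}(\rho_w)|\ge2^{-k-\tau}$. Since $|F_{w'}'|\le16$ on $[0,3/4]$, we get
$$|\rho_w-\rho_{w'}|\ge2^{-k-4}\,2^{-\tau}.$$
Therefore $\rho_w\mapsto w$ is a Lipschitz map from a subset of $\mathcal E$ onto $\mathcal W$, equipped with the metric $2^{-\tau}$. In this metric $\mathcal W$ has dimension $(k-2)/k$. Now let $k\to\infty$. ∎

## 4 GENERALIZING TO MARGIN RATIOS

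In this section we turn to the information used by rules such as Kemeny's. Let $\mathcal M_n$ be the compact set of margin matrices on $n$ items, and let $\mathcal C_n=\{\lambda M:\lambda>0,\ M\in\mathcal M_n\}$.

Fixing the first $T$ rankings covers $\mathcal M_n$ by $(n!)^T$ balls of radius $\rho^T/(1-\rho)$. Its upper box dimension is therefore at most
$$\kappa_n=\frac{\ln n!}{\ln(1/\rho)}.\tag{8}$$
We use the standard bounds for dimensions of products and Lipschitz images [12].

### 4.1 Approximate realization

**Theorem 10.** *Let $\rho>1/2$. The cone $\mathcal C_n$ is dense in $\mathbb R^N$ for every $n$ if and only if $A(\beta)$ is dense in $\mathbb R$.*

*Proof.* Suppose that $A(\beta)$ is dense. The matrices $D(\pi)$ span $\mathbb R^N$, because an adjacent exchange changes one coordinate. Write a target matrix as $\sum_{k=1}^m\lambda_kD(\pi_k)$.

Given words $w^1,\ldots,w^m$, concatenate the blocks $(w^k_t\pi_k)_t$. The margin matrix is a positive multiple of
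$$\sum_{k=1}^m\beta^{|w^{k+1}|+\cdots+|w^m|}\,[w^k]\,D(\pi_k).$$
Choosing $w^m,\ldots,w^1$ in this order, we can make each coefficient arbitrarily close to $\lambda_k$.

Conversely, suppose that $A(\beta)$ misses a bounded open interval $I$. Put $A_0=\overline{A(\beta)}\cap[-L,L]$. We first show that $A_0$ has upper box dimension $\alpha<1$.

Let $x\in[-L,L]$, and let $w$ consist of the first $t$ balancing letters from $x$, so that $x\cdot w\in[-L,L]$. The map $y\mapsto y\cdot w$ expands by $\beta^t$ and sends $A(\beta)$ into itself. The preimage of $I$ is therefore an interval of length $\rho^t|I|$ that misses $\overline{A(\beta)}$. It lies within distance $K\rho^t$ of $x$, where $K$ does not depend on $x$ or $t$.

Consequently there is an integer $d\ge3$ such that, whenever a subinterval of $[-L,L]$ is cut into $d$ equal parts, one part misses $A_0$. This gives $\alpha\le\ln(d-1)/\ln d<1$.

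Now take $n=3k$, and split the items into classes $V_1,V_2,V_3$ of size $k$. Let $U$ be the open cone of matrices that are positive on all arcs in $V_1\times V_2$, $V_2\times V_3$ and $V_3\times V_1$. Every ranking agrees with at least $k^2$ of these arcs. Indeed, it agrees with an arc of each of the $k^3$ directed triangles, and each arc lies in $k$ triangles.

Let $\mathcal X$ be the compact set of matrices of norm at most $3+L$ that have at least $k^2$ of their $N$ coordinates in $A_0\cup\{0\}$. Put
$$Q=\{Y\in\beta\mathcal X+\mathcal M_n:\|Y\|\ge1\}.$$
We claim that every $M\in U\cap\mathcal M_n$ has a positive multiple in $Q$.

If $\|M\|>2$, then $M\in Q$. Otherwise, take the largest $t\ge0$ with $\beta^t\|M\|\le2$, so that $\beta^t\|M\|>1$. Write
$$\beta^tM=\beta X+M',$$
where $X$ is the matrix of states after $t$ rankings and $M'$ is the margin matrix of $\sigma_t,\sigma_{t+1},\ldots$. Then $\|X\|\le3+L$.

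On each of the arcs above with which $\sigma_t$ agrees, we have $M'_{ij}\in[1-L,1+L]$ and $\beta^tM_{ij}\in(0,2]$. Hence $|\beta X_{ij}|\le1+L=\beta L$, so $X_{ij}\in A_0\cup\{0\}$. Thus $X\in\mathcal X$, which proves the claim.

By (8), the upper box dimension of $Q$ is at most $N-(1-\alpha)k^2+\kappa_n$. This is less than $N-1$ for large $k$. The cone $\{\lambda Y:\lambda\ge0,\ Y\in Q\}$ is then null. It is also closed, since $Q$ is compact and avoids $0$. Its complement in $U$ is a nonempty open set that misses $\mathcal C_n$. ∎

Combining this criterion with Theorem 1 locates the last exception.

**Corollary 11.** *Let $\rho_\circ\approx0.7549$ be the real root of $z^3+z^2=1$. For every $\rho\in(\rho_\circ,1)$, and for almost every $\rho\in(1/2,1)$, the cone $\mathcal C_n$ is dense for all $n$. At $\rho=\rho_\circ$, it fails to be dense for some $n$.*

At $\rho_\circ$, and likewise at $(\sqrt5-1)/2\approx0.618$, every order of the margins occurs, although some systems of ratios cannot even be approximated.

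### 4.2 Exact realization

Exact ratios require a memory that grows with the number of items. We use the decomposition of Erdős and Moser [8]. Every tournament on $n$ items is an arc-disjoint union of $k=O(n/\log n)$ graphs, possibly empty, which they call bilevel graphs. The signed adjacency matrix $G$ of each satisfies $2G=D(\pi)+D(\pi')$ for two rankings $\pi,\pi'$.

**Theorem 12.** *There is an absolute constant $c_0>0$ such that, for all $n\ge3$:*

1. *if $1-\rho\le c_0\ln n/n$, then $\mathcal C_n=\mathbb R^N$;*
2. *if $1-\rho>\ln n!/(N-1)=(2+o(1))\ln n/n$, then $\mathcal C_n$ has measure zero.*

*Proof.* (1) Choose $c_0$ so that $k(1-\rho)\le1/8$. Let $\|X\|\le4$, and let $G$ be its sign matrix, with zeros off the diagonal resolved arbitrarily. Then $\|X-2G\|\le2$.

Decompose $G=\sum_{j<k}G_j$ as above. The stream $\pi_0,\pi_0',\ldots,\pi_{k-1},\pi_{k-1}'$ has margin matrix
$$Y=\sum_{j<k}\rho^{2j}\big(2G_j-(1-\rho)D(\pi_j')\big).$$
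The $G_j$ have disjoint supports, so $\|Y-2G\|\le2(1-\rho^{2k})+k(1-\rho)\le5/8$. Also $\rho^{2k}\ge3/4$. Hence $X=Y+\rho^{2k}X'$ with $\|X'\|\le(21/8)/(3/4)<4$.

Repeating this step indefinitely gives a stream with margin matrix $X$. So $\mathcal M_n$ contains a ball around $0$.

(2) Since $\ln(1/\rho)\ge1-\rho$, equation (8) gives $\kappa_n<N-1$. The cone $\mathcal C_n$ therefore has Hausdorff dimension less than $N$. ∎

## 5 CONCLUSIONS

A discounted stream is much more expressive than a window of comparable length. For the values $\rho=0.8$ and $\rho=0.9295$ used in the experiments of [14], every ordered tournament occurs on any number of items, and every skew-symmetric matrix can be approximated up to scale. The restrictions that do appear above $1/2$ depend on the arithmetic of $\rho$. They end at $\rho_*\approx0.5674$ for the order of the margins and at $\rho_\circ\approx0.7549$ for their approximate ratios.

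Two questions remain open. First, we have found the maximum, measure and dimension of $\mathcal E$, but not a full description of it. In particular, we do not know whether the cube condition of Lemma 3 is necessary. Second, Lemma 4 finds a forbidden pattern by counting, and Lemma 7 finds cubes by compactness. It would be useful to know the smallest ordered tournament forbidden at $\rho_*$, and the number of rankings needed to realize a given one when $\rho>\rho_*$.
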